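\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Individually Fair Position Auctions without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chawla, Rezvan and Sauerberg \cite{CRS22} showed that individually fair position auctions can retain a constant fraction of the optimal welfare when click through rates are separable. We drop separability and assume only that each advertiser's value is non-increasing down the page. Fairness is their ordered value stability with parameter $\ell$, truthfulness is in expectation, and slots may be left empty.

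The price of fairness turns out to depend on who knows the shape of the value curves. If the platform knows the click through rates and only per-click values are private, the price is bounded independently of the numbers of advertisers and slots. One truthful auction achieves a fifth of the best single-slot guarantee for every $\ell$, and another achieves a $1-O(\ell^{-1/17})$ fraction of the optimal welfare. If instead advertisers privately know their value for each slot, no such bound exists. For $\ell\ge1$, $k$ slots and at least $k$ advertisers, the best welfare ratio of a fair truthful mechanism is $\Theta(\min\{1,\ell/\log\log\log k\})$. Thus truthfulness alone costs nothing and fairness alone costs a constant factor, but together they cost an unbounded factor.
\end{abstract}

\section{Introduction}

An ad auction can treat two nearly identical users very differently, because a slight change in bids can change the winners. Chawla and Jagadeesan \cite{CJ22} proposed to rule this out through \emph{value stability}: if no value changes by more than a factor $\lambda$, then no allocation probability may change by more than $f_\ell(\lambda)=1-\lambda^{-2\ell}$. For one slot, their Inverse Proportional Allocation (IPA) obtains a fraction
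\[
\rho_\ell=1-\frac{\ell^\ell}{(1+\ell)^{1+\ell}}
\]
of the optimal welfare, and this is best possible as the number of advertisers grows. Chawla, Rezvan and Sauerberg \cite{CRS22} obtained the same guarantee for any number of slots. Their auction is \emph{ordered value stable}: for every $t$, similar users see each ad among the first $t$ slots with similar probability.

That construction needs click through rates (CTRs) of the form $\alpha_i\beta_j$. Under this assumption one number per advertiser determines the optimal ranking, and a position auction is a stack of multi-unit auctions. There is empirical evidence against the assumption \cite{CSW18}. A video and a link, for example, lose their appeal at different rates as they move down a feed \cite{CMSW19}. Without separability the optimum is a weighted matching, and small changes in many values can add up along an augmenting path.

We ask whether the price of fairness stays bounded when advertisers agree on nothing but the order of the slots. We answer this for both natural information structures.

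\paragraph{Known click through rates.}
Suppose the platform knows an arbitrary matrix of CTRs with non-increasing rows, and each advertiser reports a per-click value. We give a simple truthful auction that is ordered value stable and has welfare ratio $\rho_\ell/5$ for every $\ell>0$ (Theorem~\ref{thm:block}). This is within a factor $5$ of what is possible even for one slot. We then give a truthful, ordered value stable auction with ratio $1-O(\ell^{-1/17})$ (Theorem~\ref{thm:near}). So for every $\varepsilon>0$, a single fairness constraint permits a $1-\varepsilon$ fraction of the optimal welfare in markets of all sizes.

The second auction solves randomly perturbed assignment problems. The main step in its analysis shows that the market price of a slot is stable in expectation, even when that price is a small difference of large values.

\paragraph{Private slot values.}
An advertiser may also care about position for reasons the platform cannot observe \cite{AFM06,AGV07}. It then reports a non-increasing value for each slot. VCG is truthful and efficient in this setting, and the two rules above remain fair and approximately efficient as algorithms. We show that the properties cannot be combined. For $\ell\ge 1$, and $n\ge k\ge16$ where $n$ is the number of advertisers and $k$ the number of slots, the best welfare ratio of a truthful, ordered value stable mechanism is
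\[
\Theta\left(\min\left\{1,\frac{\ell}{\log\log\log k}\right\}\right)
\]
(Theorems~\ref{thm:impossible} and~\ref{thm:menu}). In \cite{CJ22,CRS22} truthfulness was free: the optimal fair guarantee was attained by a truthful rule. Here it costs an unbounded factor.

\paragraph{Why three logarithms.}
A page has about $\log k$ scales of position. Consider an advertiser who is equally happy anywhere down to $h$ scales below the best position it could afford. We show that truthfulness and stability typically push this advertiser $h^{\Omega(1)}$ scales down. Advertisers with tolerance $h$ and $h^{O(1)}$ are therefore placed in different regions. A stable mechanism can keep them apart only by giving the more tolerant one noticeably higher utility. This step can be repeated $\log\log\log k$ times, while utility can never exceed value. Our matching mechanism sells lotteries that follow the same pattern.

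\paragraph{Limitations.}
Unlike \cite{CRS22}, we allow empty slots. Remark~\ref{rem:fill} shows how to fill them, at some cost, when $n>k$. We have not determined the best rate for known CTRs: the optimal loss lies between $\Omega(1/\ell)$ and $O(\ell^{-1/17})$. We make no claim of computational efficiency for the mechanism with private slot values.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} gives the model. Sections~\ref{sec:block} and~\ref{sec:near} present the two auctions for known CTRs. Section~\ref{sec:impossible} proves the impossibility result for private slot values, and Section~\ref{sec:menu} matches it. The two longest stability proofs are in the appendix.

\subsection*{Related Work}

Individual fairness is due to Dwork et al.\ \cite{DHPRZ12}, and Dwork and Ilvento \cite{DI19} studied it for competing tasks. Chawla, Ilvento and Jagadeesan \cite{CIJ20} brought it to auction design. The closest work to ours is \cite{CJ22,CRS22}. From \cite{CJ22} we take the principle that the probability of losing should be inversely proportional to a power of the bid. From \cite{CRS22} we take the fairness notion and the decomposition of value into increments between consecutive positions.

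Non-separable CTRs have been studied without fairness constraints in \cite{CW14,CSW18,CMSW19}. Our first setting is the ad types problem of \cite{CMSW19}, without gap rules and with any number of types. Private position preferences appear in \cite{AFM06,AGV07}, and our hard instances are built from the prefix bids of \cite{AFM06}.

Epasto et al.\ \cite{EMMZ20} determine the tradeoff between approximation and smoothness for selecting one item. Lipschitz matching algorithms are given in \cite{KY23,LVYZ24}. They measure the input change in $\ell_1$ norm, whereas value stability lets all weights move at once. The exponential mechanism is smooth and truthful \cite{HK12}, but its loss bound grows with the number of outcomes. We know of no earlier size-independent guarantee for value stable position auctions with non-separable CTRs.

We also borrow several general techniques. Optimizing a perturbed objective is the idea behind following the perturbed leader \cite{KV05}. Our count of augmenting paths is in the spirit of the smoothed analysis in \cite{BCMRR15}. Setting prices from a sample of bidders goes back to \cite{GHW01}.

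\section{Models and Definitions}\label{sec:model}

There are $n$ advertisers and $k$ slots. A user is described by a \emph{profile} $w$, where $w_{ij}$ is advertiser $i$'s expected value for slot $j$ and
\[
w_{i1}\ge w_{i2}\ge\dots\ge w_{ik}\ge0 .
\]
We put $w_{ij}=0$ for $j>k$. An allocation rule maps $w$ to a nonnegative matrix $M(w)$ whose row and column sums are at most $1$. By the Birkhoff--von Neumann theorem, such a matrix is a lottery over assignments. Let $A_i(t;w)=\sum_{j\le t}M_{ij}(w)$ be the probability that ad $i$ appears in the first $t$ slots. All constants in asymptotic notation are absolute. The $r$-th largest of fewer than $r$ numbers is taken to be $0$.

\paragraph{Truthfulness.}
Advertisers maximize expected value minus expected payment. A mechanism is truthful if honest reporting is optimal for every report of the others.

With \emph{known CTRs}, $w_{ij}=v_i\,\mathtt{CTR}_{ij}$ and only $v_i$ is private. Truthful payments exist exactly when the expected number of clicks is non-decreasing in $v_i$ \cite{Mye81}. By summation by parts, it suffices that every $A_i(t;w)$ is non-decreasing in $v_i$.

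With \emph{private slot values}, advertiser $i$ may report any non-increasing nonnegative row.

\subsection{Social Welfare}

The welfare of $M$ is $\sum_{i,j}w_{ij}M_{ij}$, and $\OPT(w)$ is its maximum over all allocations. A rule has \emph{ratio} $\rho$ if its welfare is at least $\rho\,\OPT(w)$ on every profile.

\subsection{Fairness}

Let $\lambda(w,w')$ be the least $\lambda\ge1$ with $w/\lambda\le w'\le\lambda w$ entrywise, or $\infty$ if there is none.

\begin{definition}[Ordered value stability]
A rule is \emph{$\ell$-stable} if for all $w,w',i,t$,
\[
|A_i(t;w)-A_i(t;w')|\le f_\ell(\lambda(w,w'))=1-\lambda(w,w')^{-2\ell}.
\]
It is \emph{$L$-Lipschitz} if the left side is always at most $L\ln\lambda(w,w')$.
\end{definition}

By summation by parts, $\ell$-stability is equivalent to $|\sum_jh_j(M_{ij}-M'_{ij})|\le f_\ell(\lambda)$ for all $1\ge h_1\ge\dots\ge h_k\ge0$. For separable profiles with common slot effects, this is the definition in \cite{CRS22}. It also implies their entrywise bound $|M_{ij}-M'_{ij}|\le2f_\ell(\lambda)$.

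\begin{fact}[\cite{CJ22}]
Even for $k=1$, no $\ell$-stable rule has ratio above $\rho_\ell+1/n$, where $\rho_\ell=\min_{0\le x\le1}(1-x^\ell+x^{\ell+1})$.
\end{fact}

Empty slots do not affect the argument. When all values equal $\sqrt x$, some advertiser is served with probability at most $1/n$. Raise its value to $1$ and lower the others to $x$. Its probability is now at most $1/n+1-x^\ell$, which gives the bound. Note that $1-\rho_\ell=\Theta(1/\ell)$ for $\ell\ge1$.

\begin{fact}\label{fact:convert}
An $\ell$-stable rule is $2\ell$-Lipschitz. An $L$-Lipschitz mechanism becomes $\ell$-stable, and stays truthful, if it is run with probability $1-e^{-2\ell/L}$ and otherwise shows no ads.
\end{fact}

Both parts hold because $\delta\mapsto1-e^{-2\ell\delta}$ is concave and increasing, so it lies between $(1-e^{-2\ell/L})\min\{1,L\delta\}$ and $2\ell\delta$.

To prove Lipschitz bounds we use the path of profiles $w_{ij}(s)=w_{ij}^{1-s}(w'_{ij})^{s}$, $s\in[0,1]$, on which zero entries stay zero. A dot denotes $d/ds$. With $\delta=\ln\lambda(w,w')<\infty$, we have $|\dot w_{ij}|\le\delta w_{ij}$.

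\begin{remark}[Filling every slot]\label{rem:fill}
Let $n>k$. Set aside $k$ uniformly random advertisers and ignore their reports. Run a truthful $\ell$-stable mechanism on the rest, and give the empty slots to the set-aside ads, free and in random order. This is truthful and multiplies the ratio by at least $1-k/n$. The expected number of empty slots among the first $t$ changes by at most $nf_\ell(\lambda)$ between two profiles. An advertiser is set aside with probability $k/n$ and then gets a $1/k$ share of these slots. So the new rule is stable with respect to $2f_\ell$.
\end{remark}

\section{Block IPA}\label{sec:block}

We begin with a constant-factor guarantee. Say that $\xi$ has \emph{exponent} $a$ if $\Pr[\xi\le x]=x^a$ on $[0,1]$. A bid $z$ multiplied by such a variable misses a threshold $\theta$ with probability $\min\{1,(\theta/z)^a\}$, as in IPA.

\begin{algorithm}[Block IPA]
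For each $b\ge0$ with $t_b:=2^{b+1}-1\le k$, let block $b$ consist of slots $2^b,\dots,t_b$.
\begin{enumerate}
\item Draw independent $\xi_1,\dots,\xi_n$ with exponent $\ell$.
\item Advertiser $i$ \emph{qualifies} for block $b$ if $\xi_iw_{i,t_b}>\theta_{ib}$, where $\theta_{ib}$ is the $2^b$-th largest of the numbers $\xi_{i'}w_{i',t_b}$ with $i'\ne i$.
\item Put each advertiser in the first block for which it qualifies, if any. Within each block, choose distinct slots uniformly at random.
\end{enumerate}
\end{algorithm}

At most $2^b$ advertisers qualify for block $b$, so the allocation is feasible.

\begin{theorem}\label{thm:block}
For all $n,k$ and $\ell>0$, Block IPA is $\ell$-stable, is truthful for known CTRs, and has ratio $\rho_\ell/5$.
\end{theorem}

\begin{proof}
Fix the noise of everyone except $i$. Then $i$ misses all of blocks $0,\dots,b$ with probability $\min\{1,\Theta^\ell\}$, where $\Theta=\min_{a\le b}\theta_{ia}/w_{i,t_a}$ and a zero denominator gives $\infty$. This probability is non-increasing in $v_i$. Between two profiles it changes by a factor of at most $\lambda^{2\ell}$, and hence by at most $f_\ell(\lambda)$. Each $1-A_i(t)$ is an average of such probabilities with fixed weights. Stability and truthfulness follow.

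Let $y_i$ be the value that $i$ obtains, and let $\theta_b\ge\theta_{ib}$ be the $2^b$-th largest of all the numbers $\xi_iw_{i,t_b}$. Almost surely the $2^b$-th largest $y_i$ is at least $\theta_b$. Hence $\sum_iy_i\ge\sum_b2^{b-1}\theta_b$.

Suppose the optimum gives $i$ slot $j$, with $w_{ij}>0$. Let $b$ be the last block with $t_b\le j$, and put $z=w_{i,t_b}\ge w_{ij}$ and $x=\theta_{ib}/z$. Given the others' noise,
\[
\E y_i+\theta_{ib}\ge z\bigl((1-x^\ell)_++x\bigr)\ge\rho_\ell\,w_{ij}.
\]
At most $2^{b+1}$ slots $j$ lead to the same $b$. Summing and taking expectations,
\[
\rho_\ell\,\OPT\le\E\sum_iy_i+\E\sum_b2^{b+1}\theta_b\le5\,\E\sum_iy_i.\qedhere
\]
\end{proof}

\section{Perturbed Assignment}\label{sec:near}

Block IPA gives an early slot to a high bidder even if a later slot would serve that bidder equally well. To approach the optimum we must compare increments of value.

\begin{theorem}\label{thm:near}
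For all $n,k$ and $\ell\ge1$, there is an $\ell$-stable rule that is truthful for known CTRs and has ratio $1-O(\ell^{-1/17})$.
\end{theorem}

\subsection{The Mechanism}

Fix an integer $K\ge4$ and put
\[
g=K\lceil4\log_2K\rceil,\qquad m=Kg,\qquad\eta=\frac1{Km}.
\]
Divide the positive integers into blocks, treating positions beyond $k$ as slots that are never displayed. Slots $1,\dots,K$ are singleton blocks. For each $r\ge0$, the interval $(2^rK,2^{r+1}K]$ is cut into $K$ blocks of equal size. Let block $b$ have size $c_b$ and last slot $t_b$, with $t_0=0$. Then
\begin{equation}\label{eq:blocks}
t_b\le2Kc_b,\qquad t_{b+1}-1\le(1+1/K)t_b,\qquad t_{b+g}\ge K^4t_b\ge(m+1)t_b .
\end{equation}
Define
\[
u_{ib}=w_{i,t_b},\qquad\Delta_{ib}=u_{ib}-u_{i,b+1},\qquad d_{ib}=\Delta_{ib}+\eta u_{ib}.
\]
The term $\eta u_{ib}$ makes every advertiser with positive value act as if it strictly preferred earlier blocks.

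\begin{algorithm}[Perturbed Assignment]\label{alg:near}\leavevmode
\begin{enumerate}
\item Group the blocks periodically into \emph{windows} of $m$ blocks separated by \emph{gaps} of $g$ blocks, with a uniformly random shift. The first piece may be truncated.
\item Draw independent $\xi_i$ and $\xi_{ib}$ with exponent $K$, and put $D_{ib}=\xi_i\xi_{ib}d_{ib}$. Draw independent capacities $C_b$, uniform on the integers in $[(1-1/K)c_b,c_b]$.
\item Treat each window separately. If its last block is $e$, the \emph{score} of $i$ in block $b$ is $S_{ib}=\sum_{a=b}^eD_{ia}$. Find an assignment of maximum total score that gives each advertiser at most one block of the window, respects the capacities $C_b$, and uses only positive scores. The assigned advertisers are the window's \emph{winners}.
\item Call $i$ a \emph{candidate} of the window if, for some block $b$ in it, $S_{ib}$ exceeds the $t_e$-th largest score of the others in $b$.
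\item Place each advertiser according to the first window, if any, in which it is a candidate. It goes to the block it won there, or to the following gap if it won none. Within each block or gap, choose distinct slots uniformly at random.
\end{enumerate}
\end{algorithm}

\paragraph{Feasibility.}
Almost surely, distinct assignments in a window have distinct total scores. Every winner is a candidate, since otherwise an unassigned advertiser with a higher score could replace it. A window has at most $mt_e$ candidates, and by \eqref{eq:blocks} the following gap has room for them.

\paragraph{Truthfulness.}
Fix the randomness of steps 1 and 2. Raising $v_i$ scales up the scores of $i$ and changes no others. So $i$ remains a candidate wherever it was one. In each window, adding the optimality inequalities for the old and new assignments shows that the assigned score of $i$, per unit of $v_i$, cannot fall. Positive scores strictly decrease with $b$, so $i$ wins the same block or an earlier one. Hence every $A_i(t)$ is non-decreasing in $v_i$.

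\subsection{Fairness}

\begin{lemma}\label{lem:nearlip}
Algorithm~\ref{alg:near} is $O(K^{16}\log^5K)$-Lipschitz.
\end{lemma}

Along the path $w(s)$ we have $|\dot d_{ib}|\le3\delta u_{ib}\le\delta'd_{ib}$, where $\delta'=3\delta/\eta$. The main work is the following bound for one window, proved in Appendix~\ref{app:near}.

\begin{lemma}\label{lem:window}
Fix the shift, the variables $\xi_1,\dots,\xi_n$, and a block $b$ in a window. The probability that $i$ wins $b$ or an earlier block of that window differs between $w$ and $w'$ by $O(m^3K^4\delta'/\eta)$.
\end{lemma}

The candidate rule prevents these differences from accumulating over windows.

\begin{proof}[Proof of Lemma~\ref{lem:nearlip}]
Fix the shift. It suffices to consider the event that $i$ is placed no later than the end of a given gap or window block. This event is $Q\cup R$. Here $Q$ says that $i$ is a candidate in one of a fixed initial set of windows. The event $R$ is either empty or the event of Lemma~\ref{lem:window} for the next window.

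Use the same randomness for both profiles. Given everything except $\xi_i$, the event $Q$ has the form $\xi_i>\Theta$. The threshold $\Theta$ is a minimum of order statistics divided by scores, so it changes by a factor of at most $e^{2\delta'}$. Thus the two versions of $Q$ disagree with probability at most $2K\delta'$.

Now keep $Q$ fixed and change $R$. Condition on $\xi_1,\dots,\xi_n$ and on the noise of the earlier windows. This determines $Q$, and Lemma~\ref{lem:window} applies to $R$. The total change is $O(m^3K^4\delta/\eta^2)=O(m^5K^6\delta)$, and $m=O(K^2\log K)$.
\end{proof}

\subsection{Social Welfare}

\begin{lemma}\label{lem:nearsw}
Algorithm~\ref{alg:near} has ratio $1-O(1/K)$.
\end{lemma}

\begin{proof}
Let $b(i)$ be the earliest block that $i$ wins in any window. It is placed there or earlier, so the welfare is at least
\[
Y=\sum_iu_{i,b(i)}=\sum_i\sum_{b\ge b(i)}\Delta_{ib}.
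\]
If the optimum gives $i$ slot $j$, let $o(i)$ be the last block with $t_{o(i)}\le j$. Undefined indices are taken to be $\infty$. Then $\OPT\le\sum_i\sum_{b\ge o(i)}\Delta_{ib}$. By \eqref{eq:blocks}, at most $(1+1/K)t_b$ advertisers have $o(i)\le b$.

Call a block \emph{good} if it is among the last $m-g$ blocks of a window. Each block is good with probability $(K-1)/(K+1)$.

Consider a window with blocks $a,\dots,e$, and let $P$ be the set of winners of earlier windows. Then $|P|\le t_{a-1}\le t_b/K^4$ for every good $b$ in the window. Keep the members of $P$ where this window's assignment puts them. For good $b$, the capacity left in blocks $a,\dots,b$ is at least
\[
(1-1/K)(t_b-t_{a-1})-t_{a-1}\ge(1-2/K)t_b .
\]
Give each $i\notin P$ with $o(i)\le e$ a deadline: the first good block $b\ge o(i)$ of the window. By Hall's condition, a fractional assignment serves each of these advertisers by its deadline to extent $1-3/K$. The assignment polytope is integral, and the winners outside $P$ use the remaining capacity optimally. Their total score is therefore at least
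\[
(1-3/K)\sum_{i\notin P}\ \sum_{\text{good }b\in[a,e],\ b\ge o(i)}\xi_i\xi_{ib}\Delta_{ib}.
\]

The score of such a winner is at most $\sum_{b=b(i)}^e\Delta_{ib}+u_{i,b(i)}/K$. For $i\in P$, every increment $\Delta_{ib}$ of the window already appears in $Y$. Each advertiser is a first-time winner at most once, so summing over windows gives
\[
(1+1/K)Y\ge(1-3/K)\sum_i\sum_{\text{good }b\ge o(i)}\xi_i\xi_{ib}\Delta_{ib}.
\]
Take expectations, using $\E\xi_i=\E\xi_{ib}=K/(K+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
We may assume that $\ell$ is large. Take $K=\lfloor\ell^{1/17}\rfloor$ and apply Fact~\ref{fact:convert} with Lemma~\ref{lem:nearlip}. The additional loss is $\exp(-\Omega(K/\log^5K))=O(1/K)$, and Lemma~\ref{lem:nearsw} finishes the proof.
\end{proof}

\section{The Conflict between Fairness and Truthfulness}\label{sec:impossible}

We now turn to private slot values. Write $\Lambda=\log_2\log_2\log_2k$.

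\begin{theorem}\label{thm:impossible}
Let $\ell\ge1$ and $n\ge k\ge16$. If an $\ell$-stable mechanism is truthful for private slot values and has ratio $\rho$, then $\rho=O(\ell/\Lambda)$.
\end{theorem}

The proof allows arbitrary payments, and it uses stability only for changes in an advertiser's own values. We may assume that $k$ is large and that $\rho\ge\ell/\Lambda$. Put $L=2\ell$ and $B=\lfloor\log_2k\rfloor-3$.

\subsection{A Random Market}

For an integer $s$ and $1\le d\le B$, let $\tau_{s,d}$ be the type with value $2^{-s}$ for each of the first $2^d$ slots and $0$ for the rest. Advertisers draw their types independently. For $1\le d\le s\le B$, type $\tau_{s,d}$ has probability $2^{(s+d)/2}/n$. These probabilities sum to less than $2^{B+3}/n\le1$, and the remaining probability goes to the zero type.

Let a uniformly random advertiser report an arbitrary type $\tau$ while the others are drawn as above. Write $x(\tau)$ for its expected allocation, $A(t;\tau)$ for the prefix sums of $x(\tau)$, and $P(\tau)$ for its expected payment. This one-advertiser mechanism is truthful and $L$-Lipschitz. Its utility $U(\tau)=\tau\cdot x(\tau)-P(\tau)$ is convex, with subgradient $x(\tau)$.

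Shift the payments so that $P(0)=0$. The incentive constraints between $\tau$ and $0$ then give $U(\tau)\ge0$ and $P(\tau)\ge0$. Let $q(s,d)=A(2^d;\tau_{s,d})$. By truthfulness, $q(s,d)$ is non-increasing in $s$.

\begin{lemma}\label{lem:market}
For $d\le s\le B$ we have $q(s,d)\le2^{-(s-d)/2}$. Moreover, $\sum_{d=1}^Bq(d,d)\ge\rho B/16$.
\end{lemma}

\begin{proof}
In expectation, advertisers of type $\tau_{s,d}$ occupy $2^{(s+d)/2}q(s,d)$ of the first $2^d$ slots. This gives the first claim.

The number of advertisers of type $\tau_{d,d}$ is binomial with integer mean $2^d$, so it is at least $2^d$ with probability at least $1/2$. In that case they can fill the slots in $(2^{d-1},2^d]$, for a total value of $1/2$. Hence $\E\,\OPT\ge B/4$. The mechanism's expected welfare is $\sum_{d\le s}2^{-(s-d)/2}q(s,d)\le4\sum_dq(d,d)$.
\end{proof}

\subsection{Consequences of Stability}

Let $R(\tau,\tau')=U(\tau)-\bigl(\tau\cdot x(\tau')-P(\tau')\bigr)$ be the loss to type $\tau$ from reporting $\tau'$. A stable mechanism must make it strictly costly to obtain a better position by lying. The next lemma is a version of a standard inequality for smooth convex functions.

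\begin{lemma}\label{lem:regret}
If $\tau=\tau_{s,d}$ and $t\le2^d$, then every type $\tau'$ satisfies
\[
\bigl(A(t;\tau')-A(t;\tau)\bigr)_+^2\le2L\cdot2^sR(\tau,\tau').
\]
\end{lemma}

\begin{proof}
For $y\ge0$, let $\tau^y$ be $\tau$ with its first $t$ values multiplied by $1+y$. Then $A(t;\tau^y)\le A(t;\tau)+Ly$. Integrating the subgradient gives
\[
U(\tau^y)\le U(\tau)+2^{-s}\bigl(yA(t;\tau)+Ly^2/2\bigr).
\]
Since $\tau^y$ can report $\tau'$, we also have $U(\tau^y)\ge U(\tau)-R(\tau,\tau')+2^{-s}yA(t;\tau')$. Compare the two bounds at $y=(A(t;\tau')-A(t;\tau))_+/L$.
\end{proof}

Put $H=\lfloor\sqrt B\rfloor$. From now on $s$ is uniform on $\{0,\dots,B-H-1\}$. The next lemma says that advertisers who tolerate low positions are rarely placed high.

\begin{lemma}\label{lem:deep}
Let $r\ge2$ be even, let $h\ge1$, and suppose that $z=h+r$ satisfies $z^4\le H$. Then some integer $h'\in(h,h+z^3]$ satisfies
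\[
\E_s\,A(2^{s+h};\tau_{s,s+h'})\le2^{1-r/4}+\sqrt{4L/r}.
\]
\end{lemma}

\begin{proof}
Choose $h'$ uniformly from its range, and write $t=2^{s+h}$ and $d=s+h'$.

We first treat the low-value type $\tau_{s+z,d}$. Let $v=2^{-(s+h+r/2)}$. By Lemma~\ref{lem:market}, the type $\tau_{s+h+r/2,\,s+h}$ has utility at most $2^{-r/4}v$. By reporting $\tau_{s+z,d}$ it would obtain value $vA(t;\tau_{s+z,d})$ and pay at most $2^{-(s+z)}=2^{-r/2}v$. Therefore
\[
A(t;\tau_{s+z,d})\le2^{-r/4}+2^{-r/2}\le2^{1-r/4}.
\]

Now double the value $z$ times. Let $\Gamma(a,d)=q(a-1,d)-q(a,d)\ge0$. The losses of $\tau_{a,d}$ and $\tau_{a-1,d}$ from imitating each other are nonnegative and sum to $2^{-a}\Gamma(a,d)$. So Lemma~\ref{lem:regret} gives
\[
A(t;\tau_{s,d})\le A(t;\tau_{s+z,d})+\sum_{y=1}^z\sqrt{2L\,\Gamma(s+y,d)}.
\]
For each $d$ we have $\sum_a\Gamma(a,d)\le1$. For fixed $y$, the pair $(s+y,s+h')$ determines $(s,h')$. Hence
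\[
\E\,\Gamma(s+y,s+h')\le\frac{B}{(B-H)z^3}\le\frac2{z^3}.
\]
By Jensen's inequality, the sum of square roots has expectation at most $\sqrt{4L/z}\le\sqrt{4L/r}$. Some $h'$ does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
For $1\le h\le H$, let $\bar U(h)=\E_s[2^sU(\tau_{s,s+h})]\in[0,1]$. Type $\tau_{d-1,d}$ can imitate $\tau_{d,d}$, so $U(\tau_{d-1,d})\ge2^{-d}q(d,d)$. Since $\rho\ge1/\Lambda$ and $k$ is large, Lemma~\ref{lem:market} gives
\[
\bar U(1)\ge\frac{\rho B/16-H}{2B}\ge\frac\rho{40}.
\]

Choose an even $r=O(L/\rho^2)=O(\Lambda^3)$ for which the bound in Lemma~\ref{lem:deep} is at most $\rho/80$. Suppose $\bar U(h)\ge\rho/40$ and $(h+r)^4\le H$, and take $h'$ from that lemma. Apply Lemma~\ref{lem:regret} with $\tau=\tau_{s,s+h'}$, $\tau'=\tau_{s,s+h}$ and $t=2^{s+h}$. Since $\tau\ge\tau'$, we have $R(\tau,\tau')\le U(\tau)-U(\tau')$. Since payments are nonnegative, $A(t;\tau')\ge2^sU(\tau')$. Averaging over $s$ with Jensen's inequality,
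\[
\bar U(h')-\bar U(h)\ge\frac{(\bar U(h)-\rho/80)^2}{2L}\ge\frac{\bar U(h)^2}{8L}.
\]
It follows that $1/\bar U(h')\le1/\bar U(h)-1/(9L)$. Starting from $h=1$, we can therefore take at most $360L/\rho$ such steps.

Each step replaces $h+r$ by at most $(h+r)^4$. So we can take $T$ steps whenever $(1+r)^{4^T}\le H$. As $r=O(\Lambda^3)$ and $H=\Theta(\sqrt{\log k})$, this allows $T=\Omega(\Lambda)$. Hence $\rho=O(L/\Lambda)$.
\end{proof}

\section{Lottery Pricing}\label{sec:menu}

We show that the bound of Section~\ref{sec:impossible} is tight.

\begin{theorem}\label{thm:menu}
For all $n$, $k\ge16$ and $\ell>0$, there is an $\ell$-stable mechanism that is truthful for private slot values and has ratio $\Omega(\min\{1,\ell/\Lambda\})$.
\end{theorem}

By Fact~\ref{fact:convert}, it suffices to give a truthful $O(\Lambda)$-Lipschitz mechanism with constant ratio.

\subsection{The Mechanism}

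In this section $t_b=40^{b-1}$, and $B$ is the largest index with $t_B\le k$. Block $1$ is slot $1$, and block $b\ge2$ is $(t_{b-1},t_b]$. So block $b$ has at least $40^b/42$ slots. Let $u_{ib}$ be the average of $w_{ij}$ over block $b$ for $b\le B$, and let $u_{ib}=0$ for $b>B$. We drop the index $i$ when discussing one advertiser.

\paragraph{The menu.}
Put $h_0=1$ and $h_{j+1}=2h_j^{5/4}$. Let $J$ be the least index with $h_J\ge3B$, so that $J=O(\Lambda)$. Let $X_j$ be a random nonnegative integer with
\[
\Pr[X_j\ge x]=\frac{h_j}{h_j+x}\qquad(x=0,1,2,\dots).
\]
Put $\gamma_a=(1/J+1/a^2)/100$ for $1\le a\le J$. An advertiser's \emph{noise} consists of independent uniform variables
\[
\omega\in[1,1.1],\qquad\zeta_0\in[0.9,0.91],\qquad\xi_a\in[\gamma_a,2\gamma_a]\quad(1\le a\le J).
\]
For $j\ge1$ put $\zeta_j=0.91+\xi_1+\dots+\xi_j$, which is less than $0.97$.

Given base prices $r_b\ge0$, \emph{option} $(b,j)$ sends the ad with probability $\zeta_j$ to a uniformly random slot of block $b+X_j$. Otherwise, or if $b+X_j>B$, the ad is not shown. The value of the option is
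\[
V_{b,j}=\zeta_jW_{b,j},\qquad\text{where }W_{b,j}=\E\,u_{b+X_j}.
\]
The \emph{plain} option $(b,0)$ costs $\omega r_b$. The \emph{premium} options $(b,j)$ with $1\le j\le J$ cost $10\omega r_b$. There is also a free \emph{null} option that shows nothing. Options with $u_b=0$ are never better than null, and we disregard them.

When $u_b>0$, the number $W_{b,j}$ is positive and strictly larger than $W_{b+1,j}$. So the values of any two remaining options differ by a non-constant affine function of $(\zeta_0,\xi_1,\dots,\xi_J)$. In particular, the best option is almost surely unique.

\paragraph{Setting prices.}
Suppose $r_{b+1},\dots,r_B$ are known. Let $o\ge0$ be an advertiser's best utility from null and the options with blocks after $b$. Its \emph{bid} for block $b$ is
\[
\nu_b=\max\left\{\frac{V_{b,0}}{2\omega},\ \frac{V_{b,0}-o}{\omega},\ \max_{j\ge1}\frac{V_{b,j}-o}{10\omega}\right\}.
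\]
Since $V_{b,0}\ge0.45u_b$, we have $\nu_b\ge u_b/5$. If $u_b>0$, then $\nu_b$ has no atoms as a function of the advertiser's noise. If $u_b=0$, then $\nu_b=0$.

\begin{algorithm}[Lottery Pricing]\label{alg:menu}\leavevmode
\begin{enumerate}
\item Give each advertiser independent noise and an independent \emph{label}. The label is $b\in\{1,\dots,B\}$ with probability $\pi_b=b\,40^{-b}/100$, and is $0$ otherwise.
\item Put $r_{B+1}=0$. For $b=B,\dots,1$, let $r_b$ be the maximum of $20r_{b+1}$ and the $b$-th largest bid for block $b$ among advertisers labeled $b$.
\item An advertiser labeled $a$ buys its best option among null and all $(b,j)$ with $a<b\le B$.
\item Take the expectation of the resulting allocation matrix and payments over step~1, and divide both by $5000$.
\end{enumerate}
\end{algorithm}

The menu offered to an advertiser depends only on reports of advertisers with larger labels. So the mechanism is truthful. We record two properties of an advertiser whose label is below $b$.
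\begin{enumerate}
\item[(B1)] If it buys an option $(b,j)$, then $\nu_b\ge r_b$ and $\nu_b>0$.
\item[(B2)] If $\nu_b>r_b$, then the option it buys has value at least $r_b$.
\end{enumerate}
The first is immediate. For the second, if $V_{b,0}/(2\omega)>r_b$, then the plain option already gives utility above $r_b$. Otherwise some option at block $b$ beats null and all later options. The advertiser then buys at block $b$ or earlier and pays at least $r_b$.

\paragraph{Feasibility.}
Condition on all noise, on which advertisers have labels above $b$, and on those labels. This fixes all bids for block $b$. List the remaining advertisers with positive bids in decreasing order of bid, and call this \emph{list $b$}. There are almost surely no ties. Each entry is labeled $b$ independently, with a probability in $[\pi_b,2\pi_b]$.

By (B1), no buyer of an option at block $b$ comes after the $b$-th entry labeled $b$. The expected number of such buyers is thus at most $b/\pi_b=100\cdot40^b$. An option sends its ad only to its own block or a later one. So block $b$ receives at most $103\cdot40^b$ ads in expectation. Since $103\cdot42<5000$, the final matrix is feasible.

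\subsection{Fairness}

The key property of the menu is that one advertiser's choice is stable. It is proved in Appendix~\ref{app:menu}.

\begin{lemma}\label{lem:choice}
Offer one advertiser null and all options with $b_0\le b\le B$, at base prices that satisfy $r_b\ge20r_{b+1}$ and do not depend on its noise. Suppose every $u_b$ and $r_b$ changes by a factor in $[e^{-\delta},e^\delta]$, with the values remaining non-increasing and the price inequalities preserved. Then for each $c\le B$, the probability that the ad is sent to one of blocks $1,\dots,c$ changes by $O(J\delta)$.
\end{lemma}

\begin{lemma}
Algorithm~\ref{alg:menu} is $O(J)$-Lipschitz.
\end{lemma}

\begin{proof}
Fix the labels and noise. We claim that $|\dot r_b|\le20\delta r_b$ almost everywhere along the path $w(s)$, and argue by downward induction on $b$. This is clear where $r_b=20r_{b+1}$. Elsewhere $r_b$ is some advertiser's bid $\nu_b$. That bid involves at most two option values, each at most $u_b$, and at most one later price. Hence
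\[
|\dot r_b|\le2\delta u_b+10\cdot20\delta r_{b+1}\le10\delta r_b+10\delta r_b .
\]
Now fix the labels and the noise of everyone except $i$. Apply Lemma~\ref{lem:choice} to $i$, with $20\delta$ in place of $\delta$. Slots within a block are equally likely, so the bound extends from block boundaries to every $t$.
\end{proof}

\subsection{Social Welfare}

The next lemma completes the proof of Theorem~\ref{thm:menu}.

\begin{lemma}
Algorithm~\ref{alg:menu} has ratio $\Omega(1)$.
\end{lemma}

\begin{proof}
Let $y_i$ be the value of the option that $i$ buys in step 3. Let $G$ be the event that, for every $b$, fewer than $b$ of the first $t_b$ entries of list $b$ are labeled $b$. It fails with probability at most
\[
\sum_b(2e\,t_b\pi_b/b)^b=\sum_b(e/2000)^b<0.01 .
\]

Assume $G$ holds, and call $b$ \emph{binding} if $r_b>20r_{b+1}$. For binding $b$, the first $t_b$ entries of list $b$ exist and bid more than $r_b$. At least $t_b-b+1\ge t_b/2$ of them have labels below $b$. By (B2), the $\lceil t_b/2\rceil$-th largest $y_i$ is at least $r_b$. For non-binding $b$, the number $40^br_b$ is half of $40^{b+1}r_{b+1}$. Together these give
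\begin{equation}\label{eq:prices}
\sum_b40^br_b\le2\sum_{b\text{ binding}}40^br_b=O\Bigl(\sum_iy_i\Bigr).
\end{equation}

Suppose $i$ has label $0$ and the optimum gives it slot $j\in[t_b,t_{b+1})$. Then $u_{ib}\ge w_{ij}$, and comparison with option $(b,0)$ shows that $y_i\ge0.45w_{ij}-1.1r_b$. Fewer than $40^b$ slots lead to the same $b$. Let $Z$ be the total value that the optimum gives to advertisers labeled $0$. By \eqref{eq:prices}, $\sum_iy_i=\Omega(Z)$ on $G$. Each advertiser has label $0$ with probability at least $0.99$, so $\E[Z\one_G]\ge0.98\,\OPT$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGV07} Z. Abrams, A. Ghosh and E. Vee. Cost of conciseness in sponsored search auctions. WINE 2007.
\bibitem{AFM06} G. Aggarwal, J. Feldman and S. Muthukrishnan. Bidding to the top: VCG and equilibria of position-based auctions. arXiv:cs/0607117, 2006.
\bibitem{BCMRR15} T. Brunsch, K. Cornelissen, B. Manthey, H. R\"oglin and C. R\"osner. Smoothed analysis of the successive shortest path algorithm. \emph{SIAM Journal on Computing}, 2015.
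\bibitem{CSW18} R. Cavallo, M. Sviridenko and C. Wilkens. Matching auctions for search and native ads. EC 2018.
\bibitem{CW14} R. Cavallo and C. Wilkens. GSP with general independent click-through-rates. arXiv:1410.3048, 2014.
\bibitem{CIJ20} S. Chawla, C. Ilvento and M. Jagadeesan. Multi-category fairness in sponsored search auctions. FAT* 2020. arXiv:1906.08732.
\bibitem{CJ22} S. Chawla and M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. ITCS 2022. arXiv:2003.13966.
\bibitem{CRS22} S. Chawla, R. Rezvan and N. Sauerberg. Individually-fair auctions for multi-slot sponsored search. arXiv:2204.04136, 2022.
\bibitem{CMSW19} R. Colini-Baldeschi, J. Mestre, O. Schrijvers and C. Wilkens. The ad types problem. arXiv:1907.04400, 2019.
\bibitem{DHPRZ12} C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. ITCS 2012.
\bibitem{DI19} C. Dwork and C. Ilvento. Fairness under composition. ITCS 2019.
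\bibitem{EMMZ20} A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.
\bibitem{GHW01} A. Goldberg, J. Hartline and A. Wright. Competitive auctions and digital goods. SODA 2001.
\bibitem{HK12} Z. Huang and S. Kannan. The exponential mechanism for social welfare: private, truthful, and nearly optimal. FOCS 2012.
\bibitem{KV05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.
\bibitem{KY23} S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS 2023. arXiv:2211.04674.
\bibitem{LVYZ24} Q. Liu, G. Velegkas, Y. Yoshida and F. Zhou. Pointwise Lipschitz continuous graph algorithms. arXiv:2405.08938, 2024.
\bibitem{Mye81} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 1981.
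\end{thebibliography}

\appendix

\section{Deferred Proofs from Section~\ref{sec:near}}\label{app:near}

Fix the shift, a window and $\xi_1,\dots,\xi_n$. Treat being unassigned as an extra last block with score $0$ and unlimited capacity. A nonzero increment $D_{ia}$ has a density $\varphi$ that satisfies
\begin{equation}\label{eq:density}
\varphi(y)\le\frac K{\xi_id_{ia}},\qquad y\,\varphi(y)\le K\Pr[D_{ia}<y].
\end{equation}

\subsection{Prices}

Fix any set of advertisers. Let $x(C)$ be their optimal assignment under capacities $C$, and let $T(C)$ be its score. The \emph{price} of block $b$ is $p_b=T(C)-T(C-\mathbf e_b)$, where $\mathbf e_b$ is a unit vector. Note that $C_b\ge1$ always. Prices are non-increasing in $b$, because moving a unit of capacity to an earlier block cannot lower $T$.

\begin{lemma}\label{lem:price}
At every point of the path $w(s)$, for every block $b$ and every $\sigma>0$,
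\[
\E\bigl[|\dot p_b|\,\one\{p_b\le\sigma\}\bigr]\le(1+4m^2K^3)\,\delta'\sigma .
\]
\end{lemma}

\begin{proof}
We work on the almost sure event that distinct assignments have distinct scores.

\emph{Step 1: chains.} A \emph{chain from $b$} is a sequence of distinct blocks $b=b_0,\dots,b_r$, together with a move of one advertiser from $b_h$ to $b_{h+1}$ for each $h<r$. The moves start from $x(C)$, and $b_r$ must have spare capacity. If $b$ itself has spare capacity, the empty chain is allowed. The cost of a chain is the score it loses.

The difference between $x(C)$ and $x(C-\mathbf e_b)$ decomposes into paths and cycles. Each of these is a feasible change to $x(C)$ and so has positive cost. If $b$ is full, one of them is a chain from $b$, and this chain alone makes the assignment feasible for $C-\mathbf e_b$. Hence $x(C-\mathbf e_b)$ arises from the unique cheapest chain from $b$, whose cost is $p_b$. Since cycles have positive cost, every suffix of a cheapest chain is again a cheapest chain.

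Let $G_b$ be the total score gained in the upward moves of the cheapest chain from $b$. Its downward moves lose $G_b+p_b$. Both amounts are sums of increments, so
\[
|\dot p_b|\le\delta'(p_b+2G_b).
\]
Let $G'_c$ be the part of $G_c$ that comes from upward moves starting in blocks at most $c$. Charge each upward move in the chain from $b$ to the latest block $c$ visited before that move ends. The suffix property gives $G_b\le\sum_{c\ge b}G'_c$. As $p_c\le p_b$ for $c\ge b$, it remains to show that
\begin{equation}\label{eq:gain}
\E\bigl[G'_c\,\one\{p_c\le\sigma\}\bigr]\le2mK^3\sigma .
\end{equation}

\emph{Step 2: replacing a capacity by a toll.} Fix all capacities except $C_c$. Let $I$ be the range of $C_c$. By \eqref{eq:blocks}, $|I|\ge t_c/(2K^2)$. Write $x(z)$, $T(z)$ and $p(z)=T(z)-T(z-1)$ for the relevant quantities when $C_c=z$. By integrality of the assignment polytope, $T$ is concave.

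The positive values $p(z)$ are distinct. Indeed, if $p(z)=p(z+1)>0$, then the average of the distinct assignments $x(z-1)$ and $x(z+1)$ is a non-integral optimum for capacity $z$. This contradicts uniqueness.

For $\pi>0$, the \emph{toll problem} gives block $c$ capacity $\max I$ and subtracts $\pi$ from the score for every advertiser placed in $c$. If $z\in I$ and $\pi=p(z)>0$, it has exactly two optima. They are $x(z)$ and $x(z-1)$, and they put $z$ and $z-1$ advertisers in $c$.

\emph{Step 3: counting upward moves.} For an advertiser $i$ and a block $a<c$, let $N_{ia}$ count the $z\in I$ for which $p(z)\le\sigma$ and the chain from $c$ moves $i$ from a block in $(a,c]$ to a block at most $a$. Given the other capacities, the expectation in \eqref{eq:gain} equals
\[
\frac1{|I|}\sum_{i}\sum_{a<c}\E[D_{ia}N_{ia}].
\]

Take $i,a$ with $d_{ia}>0$, and fix every increment except $D_{ia}$. In the toll problem, let $D_{ia}+\Phi_1(\pi)$ be the best value with $i$ in a block at most $a$. Let $\Phi_0(\pi)$ be the best value with $i$ elsewhere. The function $\theta=\Phi_0-\Phi_1$ is piecewise linear and does not depend on $D_{ia}$. Let $\Pi$ be the set of $\pi\in(0,\sigma]$ at which $\theta'(\pi)=-1$ and every maximizer for $\Phi_0$ puts $i$ in a block at most $c$. This set does not depend on $D_{ia}$ either.

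Suppose $z$ is counted by $N_{ia}$. Its chain is nonempty, so $\pi=p(z)>0$. By Step 2, the unique maximizers for $\Phi_0(\pi)$ and $\Phi_1(\pi)$ are $x(z)$ and $x(z-1)$. Thus $\theta(\pi)=D_{ia}$ and $\theta'(\pi)=-z+(z-1)=-1$, so $\pi\in\Pi$. Distinct $z$ give distinct $\pi$. A change of variables and \eqref{eq:density} now give
\[
\E[D_{ia}N_{ia}]\le\int_\Pi\theta(\pi)\varphi(\theta(\pi))\,d\pi\le K\int_\Pi\Pr[D_{ia}<\theta(\pi)]\,d\pi .
\]

If $\pi\in\Pi$ and $D_{ia}<\theta(\pi)$, then every optimum of the toll problem puts $i$ in a block at most $c$. For any $\pi$ and any increments, at most $t_c$ advertisers have this property. Removing the conditioning and summing over $i$ gives $\sum_i\E[D_{ia}N_{ia}]\le K\sigma t_c$. Sum over the at most $m$ blocks $a$ and divide by $|I|$ to obtain \eqref{eq:gain}.
\end{proof}

\subsection{Fairness}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
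Let $p$ be the prices for the advertisers other than $i$, with price $0$ for being unassigned. The optimal assignment gives $i$ the permitted block that maximizes $S_{ia}-p_a$. The prices are independent of the variables $\xi_{ia}$. We bound the effects of the increments of $i$ and of the prices separately.

Scaling $D_{ia}$ by $e^y$ changes its law by at most $K|y|$ in total variation. So the increments of $i$ contribute at most $mK\delta'$ to the derivative along the path.

Now change one price $p_a$ by a small amount $y$, where $u_{ia}>0$. Put $\sigma_a=2\xi_iu_{ia}$. Since $S_{ia}\le\sigma_a$, nothing happens if $p_a>\sigma_a$. Otherwise the choice can change only if block $a$ changes rank against the best later block or against the best earlier block. Given the other increments, the first event confines $D_{ia}$ to an interval of length $|y|$. The second does the same for $D_{i,a-1}$. Both $d_{ia}$ and $d_{i,a-1}$ are at least $\eta u_{ia}$. By \eqref{eq:density}, the choice changes with probability at most $4K|y|/(\eta\sigma_a)$.

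By Lemma~\ref{lem:price}, the derivative of the winning probability is at most
\[
mK\delta'+\sum_a\frac{4K}{\eta\sigma_a}\,\E\bigl[|\dot p_a|\,\one\{p_a\le\sigma_a\}\bigr]=O(m^3K^4\delta'/\eta)
\]
in absolute value. All the functions involved are Lipschitz in $s$, so we may integrate along the path.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:menu}}\label{app:menu}

\subsection{Options That Can Be Chosen}

Fix values and prices as in Lemma~\ref{lem:choice}. Call an option \emph{active} if it is optimal for some value of the noise.

\begin{lemma}\label{lem:active}\leavevmode
\begin{enumerate}
\item[(i)] An active option $(b,j)$ has $W_{b,j}\ge0.45u_b$ and $j<J$.
\item[(ii)] An active premium option $(b,j)$ gives utility at least $u_b/6$ for every value of the noise. In that case null is not active, and every active option $(b',j')$ has $u_{b'}\ge u_b/6$.
\item[(iii)] If $(b,j)$ is active and $b>b_0$, then $r_{b-1}=\Omega(h_j^{-7/4}u_b)$.
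\item[(iv)] Let $b^*$ be the earliest block of an active premium option, if there is one. Every active premium option $(b,j)$ has $u_b=\Theta(u_{b^*})$ and $b-b^*=O(\log h_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We always have $V_{b,0}\ge0.45u_b$. An optimal option $(b,j)$ costs at least as much as $(b,0)$, so its value is at least as large. Also, $W_{b,J}\le u_b\Pr[X_J<B]\le u_b/4$.

(ii) Where the option is optimal, its price $10\omega r_b$ is at most $u_b$. Its utility there is at least that of $(b,0)$, which is at least $0.35u_b$. Changing the noise lowers its value by at most $0.06u_b$ and raises its price by at most $0.1u_b$.

(iii) Put $\gamma=\gamma_{j+1}$, so that $\zeta_{j+1}-\zeta_j\ge\gamma$. Work at a point where $(b,j)$ is optimal.

Suppose first that $W_{b,j+1}>(1-\gamma/2)u_b$. Then $V_{b,j+1}-V_{b,j}\ge\gamma u_b/2$, so $(b,j+1)$ must cost at least that much more than $(b,j)$. This forces $j=0$ and $r_b=\Omega(u_b)$, which suffices.

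Suppose instead that $W_{b,j+1}\le(1-\gamma/2)u_b$. Let $x=\lceil4h_{j+1}/\gamma\rceil$. Then $\Pr[X_{j+1}\ge x]\le\gamma/4$, so $W_{b,j+1}\ge(1-\gamma/4)u_{b+x}$. Hence $u_{b+x}\le(1-\gamma/4)u_b$. The probabilities
\[
\mu_j(y)=\Pr[X_j=y]=\frac{h_j}{(h_j+y)(h_j+y+1)}
\]
decrease in $y$. Therefore
\[
W_{b-1,j}-W_{b,j}=\sum_{y\ge0}\mu_j(y)(u_{b-1+y}-u_{b+y})\ge\mu_j(x)\,\frac{\gamma u_b}4=\Omega(\gamma^3h_j^{-3/2}u_b).
\]
Since $\gamma\ge1/(100(j+1)^2)$ and $h_j\ge2^j$, we have $\gamma^3=\Omega(h_j^{-1/4})$. The advertiser does not prefer $(b-1,j)$, so the price of that option covers this gain.

(iv) The first claim follows from (ii). If $b>b^*$, then $u_{b^*}\ge r_{b^*}\ge20^{b-1-b^*}r_{b-1}$, and (iii) gives the second.
\end{proof}

\subsection{Fairness}

\begin{proof}[Proof of Lemma~\ref{lem:choice}]
Interpolate values and prices geometrically, so that $|\dot u_b|\le\delta u_b$ and $|\dot r_b|\le\delta r_b$. The hypotheses hold along the whole path. For an option $o=(b,j)$, let $U_o$ be its utility, and put
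\[
F_{b,j}=\Pr[b+X_j\le c],\qquad\phi_o=\zeta_jF_{b,j}.
\]
For null, put $U_o=\phi_o=0$. We must bound the derivative of $\E\,\phi_o$, where $o$ is the chosen option.

Utilities are affine in the noise. So the noise box is divided into polytopes, one for each chosen option, whose bounding hyperplanes move analytically with $s$. The expectation is continuous in $s$. Except at finitely many $s$, its derivative is the sum of the fluxes through the interior facets. The facet between options $o$ and $o'$ contributes at most
\[
\frac1{\mathrm{vol}(\text{box})}\int_{\text{facet}}\frac{|\phi_o-\phi_{o'}|\,|\dot U_o-\dot U_{o'}|}{\|\nabla(U_o-U_{o'})\|}
\]
in absolute value. We can evaluate this integral along any noise coordinate $y$ that is not parallel to the facet. Draw the other coordinates at random and let $y$ run over its range, of length $\mathrm{len}(y)$. The integral is the expectation of
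\begin{equation}\label{eq:crossing}
\frac{|\phi_o-\phi_{o'}|\,|\dot U_o-\dot U_{o'}|}{\mathrm{len}(y)\,|\partial_y(U_o-U_{o'})|}
\end{equation}
at the point where this line crosses the facet, counted as $0$ if it does not.

Where $(b,j)$ is optimal, its value and price are at most $u_b$, so $|\dot U_{(b,j)}|\le2\delta u_b$. By Lemma~\ref{lem:active}(ii), null never ties with an optimal premium option. This leaves four kinds of facets.

\medskip\noindent\textbf{Case 1: two plain options, or plain and null.}
Use the coordinate $\omega$. Consider a tie between $(b,0)$ and $(b',0)$ with $b<b'$. The tie gives $\omega r_b\ge0.45u_b-u_{b'}$. Lemma~\ref{lem:active}(iii) gives $r_b\ge r_{b'-1}=\Omega(u_{b'})$. Together these show $r_b=\Omega(u_b)$, which also holds at a tie with null. The partial derivative in \eqref{eq:crossing} is at least $r_b/2$, so \eqref{eq:crossing} is $O(\delta)|\phi_o-\phi_{o'}|$.

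As $\omega$ increases, the chosen option's price per unit of $\omega$ decreases. So plain options appear along the line in increasing order of $b$, with null last. Since $F_{b,0}$ is monotone in $b$, the jumps $|\phi_o-\phi_{o'}|$ of this kind sum to at most $1$. The total is $O(\delta)$.

\medskip\noindent\textbf{Case 2: a plain option $(b,0)$ and a premium option.}
Use the coordinate $\zeta_0$. The partial derivative is $W_{b,0}\ge u_b/2$. By Lemma~\ref{lem:active}(ii), $|\dot U_o-\dot U_{o'}|=O(\delta u_b)$. Raising $\zeta_0$ raises all plain utilities and no others, so each line has at most one such crossing. The total is $O(\delta)$.

\medskip
For the remaining cases, put $u^*=u_{b^*}$ and $\epsilon_j=(\log h_j)/h_j$ for $j\ge1$. The total variation distance between $X_j$ and $X_j+x$ is $\Pr[X_j<x]\le x/h_j$. By Lemma~\ref{lem:active}(iv), for every active premium option $(b,j)$, the laws of $b+X_j$ and $b^*+X_j$ are within $O(\epsilon_j)$ of each other.

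\medskip\noindent\textbf{Case 3: premium options $(b,j)$ and $(b',j)$ with $b<b'$.}
Use the coordinate $\omega$. The two lotteries are close, so
\[
|\phi_o-\phi_{o'}|=O(\epsilon_j),\qquad|\dot U_o-\dot U_{o'}|=O\bigl(\delta(\epsilon_ju^*+r_b)\bigr).
\]
The partial derivative is at least $r_b$, and $r_b\ge r_{b'-1}=\Omega(h_j^{-7/4}u^*)$. For each $j$ there are $O(\log h_j)$ active options, and each occupies an interval of the line. The total is therefore
\[
O(\delta)\sum_{j\ge1}(\log h_j)\,\epsilon_j\bigl(1+\epsilon_jh_j^{7/4}\bigr)=O(\delta)\sum_{j\ge1}\frac{\log^3h_j}{h_j^{1/4}}=O(\delta).
\]

\medskip\noindent\textbf{Case 4: premium options $(b,j)$ and $(b',j')$ with $j<j'$.}
For $2\le a\le J$ and a large enough absolute constant $\kappa$, define
\[
\psi_a=2\gamma_a+(F_{b^*,a-1}-F_{b^*,a})+\kappa(\epsilon_{a-1}+\epsilon_a).
\]
Since $F_{b^*,a}$ is non-increasing in $a$, these numbers are nonnegative and $\sum_a\psi_a=O(1)$. Replacing $b$ and $b'$ by $b^*$ and telescoping gives
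\[
|\phi_o-\phi_{o'}|\le\sum_{a=j+1}^{j'}\psi_a .
\]
Split the facet integral according to this sum, and evaluate the term with $\psi_a$ along the coordinate $\xi_a$. The partial derivative is $W_{b',j'}=\Omega(u^*)$, and $|\dot U_o-\dot U_{o'}|=O(\delta u^*)$. The range of $\xi_a$ has length $\gamma_a\ge1/(100J)$.

Raising $\xi_a$ raises the utility of every option whose second index is at least $a$, and changes no other. So each line has at most one crossing with $j<a\le j'$. The total is $O(J\delta)\sum_a\psi_a=O(J\delta)$.

\medskip
The four cases bound the derivative by $O(J\delta)$. Integrating over $s\in[0,1]$ proves the lemma.
\end{proof}

\end{document}
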